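# Non-Parametric Source Localization from Shadowing: Minimax Rates in an Unknown Gaussian Medium

Claude

*Autonomous unpublished manuscript*

**Abstract**—The localization of several sources from $M$ noisy energy samples is studied in an unknown, inhomogeneous planar medium. Each source has an arbitrary smooth positive gain. Its energy is attenuated along straight rays by a stationary Gaussian loss field whose spectral density is of order $(1+|\xi|)^{-2\nu-2}$, with $\nu>0$. The sensors are placed at random in a fixed disc away from the sources and see one realization of the medium. It is shown that the shadowing alone reveals the number of sources and their locations. An estimator that is given neither the gains, the spectrum nor $\nu$ attains mean squared error (MSE) $O(M^{-3/(2\nu+2)})$ for any fixed number of separated sources. This is $1/M$ for an exponentially correlated medium, and it is faster than the parametric rate when $\nu<1/2$. Under additive Gaussian noise, log-normal fading or Rayleigh fading, the rate cannot be improved even if the gains and the spectrum are known. This converse is proved for one source and every $\nu$, and for any number of sources when $\nu\le 1/2$.

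## I. Introduction

Emitters must be located from received energy in underwater search, spectrum monitoring and leak detection. In these applications the medium is rarely known and rarely uniform. Temperature, salinity or obstacles vary from place to place, so two sensors at the same distance from a source receive different energy. This effect is called shadowing.

Chen and Mitra [1], [2] developed localization methods that avoid parametric propagation models. They arrange the samples in a matrix, search for a favorable coordinate system, and read the locations from unimodal factors. Spatial variation motivates their work, but their model keeps the medium homogeneous: energy is an unknown decreasing function of distance. Their error bounds concern one source, and at a fixed noise level [1] bounds the squared error by $O(M^{-1/2})$. For a homogeneous single-source model, the parametric rate is obtained in [3].

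Methods that include shadowing, such as [4]–[6], assume a power-law path loss and treat the shadowing as noise. Spatial correlation makes this view pessimistic. Suppose that the shadowing is an exponentially correlated Gaussian field whose law does not depend on the source [7]. Moving a remote source then changes the mean by a smooth function, so the resulting Gaussian measures are equivalent [8]. No number of sensors in a fixed area gives a consistent estimate.

This paper studies the line-integral model of Agrawal and Patwari [9], in which shadowing accumulates along the path from the source to the sensor. Cramér–Rao bounds for finite networks under that model were examined in [10], but we know of no consistency theorem or convergence rate for it. Our starting point is that every small irregularity of the medium casts a thin shadow pointing away from the source. These shadows line up in a coordinate system made of rays through the true location.

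The search over coordinate systems follows [1], with rotations replaced by fans of rays. We also draw on three older ideas: line integrals retain the oscillations normal to the line [11], geometry can be estimated from the local spectrum of one realization [12], and an instrument can be focused by maximizing sharpness [13].

For the model of Section II, the contributions are as follows.

- We construct an estimator that counts the sources and has MSE $O(M^{-3/(2\nu+2)})$ at fixed separation. It needs no radial symmetry, monotonicity or common propagation law, and it adapts to $\nu$.
- We show that it resolves sources at separation $M^{-(1-\epsilon)/(2\nu+2)}$, where $\epsilon\in(0,1]$ is a design constant. This exponent does not depend on the number of sources.
- For three standard noise models, we prove a matching lower bound with known gains and known spectrum. It holds for one source and all $\nu$, and for any number of sources when $\nu\le1/2$.

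Section II gives the model and Section III develops the estimator. Section IV states the error bounds, and Section V concludes. The proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L^2$ norm of a function, and $H^r$ is the Sobolev space of order $r$. For a random variable or vector $Z$, $\|Z\|_{(n)}=(\mathbb E\|Z\|^n)^{1/n}$. The Hausdorff distance is $d_H$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. System Model

There are $K\ge1$ sources at distinct points $s_1,\dots,s_K$ of a closed disc $\mathcal A$. The sensors lie in a closed disc $\mathcal W$ disjoint from $\mathcal A$. We choose units so that $\mathcal A\cup\mathcal W$ has diameter at most 1. We choose axes so that
$$x-t_1\ge x_0>0\qquad\text{for all }z=(x,y)\in\mathcal W,\ t=(t_1,t_2)\in\mathcal A .$$
Let $\Delta=\min_{j\ne k}|s_j-s_k|$, with $\Delta=1$ if $K=1$. In the geometry of [1], $\mathcal W$ can be any disc inside the ring of sensors that surrounds the source region.

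The medium is a continuous, centered, stationary Gaussian field $\mu$ on $\mathbb R^2$ with covariance $\int S(\xi)e^{i\xi\cdot(z-z')}d\xi$. We assume only that, for some $\nu>0$,
$$c_S(1+|\xi|)^{-2\nu-2}\le S(\xi)\le C_S(1+|\xi|)^{-2\nu-2}. \tag{1}$$
The spectrum need not be isotropic or continuous. The exponential covariance of [9] has $\nu=1/2$, and a planar section of a von Kármán turbulence field has $\nu=1/3$.

Define the ray average
$$\mathcal R_su(z)=\int_0^1u\big(s+\tau(z-s)\big)\,d\tau . \tag{2}$$
The energy field is
$$F(z)=\sum_{k=1}^K a_k(z)\exp\big(-b_k(z)\,\mathcal R_{s_k}\mu(z)\big), \tag{3}$$
where $a_k$ and $b_k$ are arbitrary positive $C^\infty$ functions on $\mathcal W$. The gain $a_k$ includes transmit power, path loss, antenna pattern and any smooth mean absorption. The choice $b_k=|z-s_k|$ is the Beer–Lambert law, and $b_k\propto|z-s_k|^{1/2}$ is the model of [9].

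Given $\mu$, the samples $(z_m,Y_m)$, $m=1,\dots,M$, are independent and identically distributed, with $M\ge2$. The locations are independent of $\mu$ and have a positive $C^\infty$ density $f$ on $\mathcal W$. The measurements satisfy
$$\mathbb E[Y_m\mid\mu,z_m]=F(z_m),\qquad \mathbb E\big[|Y_m|^n\mid\mu,z_m\big]\le C_n(1+F(z_m))^n\quad\text{for all }n. \tag{4}$$
This covers bounded additive noise and the following models, where $\mathsf n$ is standard normal, $\mathsf e$ is unit exponential and $\sigma>0$ is fixed.

- (N1) Gaussian noise: $Y=F+\sigma\mathsf n$.
- (N2) Log-normal fading: $Y=F\exp(\sigma\mathsf n-\sigma^2/2)$.
- (N3) Rayleigh fading: $Y=F\mathsf e$.

The estimator is given only the samples and the two discs. It does not know $K$, $a_k$, $b_k$, $f$, $S$, $\nu$ or the noise law.

Constants may depend on the geometry, the estimator's design choices, $\nu$, an upper bound on $K$, the constants in (1) and (4), and the order of a moment. They may also depend on lower bounds and derivative bounds for $a_k,b_k,f$. They do not depend on $M$ or, except in Theorem 2, on the source locations.

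## III. Localization Based on Shadow Alignment

We first define a statistic that measures how well the shadows line up with a candidate location. We then show that it has a narrow peak at every source, and use the peaks to build an estimator.

### A. The Alignment Statistic

For $t\in\mathcal A$, let $p_t(z)=(y-t_2)/(x-t_1)$ be the slope of the ray from $t$ to $z$. Fix a smooth taper $0\le\chi\le1$ that is supported inside $\mathcal W$ and equals 1 on a smaller disc $\mathcal W_0$.

**Definition 1 (Alignment statistic).** For $\lambda\ge1$,
$$T_\lambda(t)=\frac1{M(M-1)}\sum_{m\ne m'}Y_mY_{m'}\chi(z_m)\chi(z_{m'})\int_\lambda^{2\lambda}\cos\big(\omega[p_t(z_m)-p_t(z_{m'})]\big)\,d\omega . \tag{5}$$

By (4),
$$\mathbb E[T_\lambda(t)\mid\mu]=\int_\lambda^{2\lambda}\Big|\int\chi fF\,e^{i\omega p_t}\,dz\Big|^2d\omega . \tag{6}$$
To interpret this, arrange the samples in a matrix whose columns are the rays through $t$. Then $T_\lambda(t)$ measures the energy of the column sums in the frequency band $[\lambda,2\lambda]$. Thin shadows survive the summation when they follow the columns, and cancel when they cross them.

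### B. The Peak Property

Let
$$\lambda_*=M^{1/(2\nu+2)},\qquad \kappa_\lambda=(\lambda/\lambda_*)^{2\nu+2}. \tag{7}$$
Up to constants, $\kappa_\lambda$ is the ratio of noise energy to shadow energy in the band.

**Proposition 1 (Peak property).** *For each $\lambda\in[1,M]$ there are random functions $P_k\ge0$ and $\mathcal E$ on $\mathcal A$ such that*
$$\lambda^{2\nu+1}T_\lambda=\sum_{k=1}^KP_k+\mathcal E. \tag{8}$$
*There is also a random variable $\Gamma_\lambda\ge1$, with $\|\Gamma_\lambda\|_{(n)}\le C$ for every $n$ uniformly in $\lambda$, such that for all $t\in\mathcal A$ and all $k$,*
$$P_k(t)+\lambda^{-1}|\nabla P_k(t)|\le\frac{\Gamma_\lambda}{1+\lambda|t-s_k|}, \tag{9}$$
$$P_k(s_k)\ge\Gamma_\lambda^{-1},\qquad P_k(s_k)-P_k(t)\ge\Gamma_\lambda^{-1}\min\{1,\lambda^2|t-s_k|^2\}, \tag{10}$$
$$|\mathcal E(t)|\le\Gamma_\lambda\big[(1+\kappa_\lambda)\lambda^{-1/4}+(\lambda\Delta)^{-1/2}\big], \tag{11}$$
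$$|\nabla\mathcal E(t)|\le\Gamma_\lambda(1+\kappa_\lambda)(\lambda/\Delta)^{1/2}\qquad\text{if }|t-s_k|\le1/\lambda . \tag{12}$$

*Proof:* See Appendices A and B. ∎

Each peak has width $1/\lambda$. Its maximum is at the source, whatever the gains and the spectrum are. The band contains about $\lambda$ nearly independent coefficients, which locates the maximum to within $\lambda^{-3/2}$.

### C. A Location Estimator

Fix $\epsilon\in(0,1]$. Ties are broken in any measurable way.

1. Let $\hat\lambda$ be the largest power of two in $[1,M]$ for which $\max_{\mathcal A}T_\lambda\ge\lambda/M$. If there is none, return the center of $\mathcal A$.
2. Form the set $\mathcal L=\{t\in\mathcal A:T_{\hat\lambda}(t)\ge\hat\lambda^{-\epsilon/5}\max_{\mathcal A}T_{\hat\lambda}\}$.
3. Record a maximizer of $T_{\hat\lambda}$ over $\mathcal L$. Remove from $\mathcal L$ the open disc of radius $r=\hat\lambda^{-1+\epsilon/2}$ around it. Repeat until $\mathcal L$ is empty.

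Let $\hat{\mathcal S}$ be the set of returned points, and let $\mathcal S=\{s_1,\dots,s_K\}$. Every search is two-dimensional, regardless of $K$.

## IV. Squared Error Bounds

### A. Arbitrary Number of Sources

**Theorem 1 (Achievable error).** *Assume the model of Section II, and suppose that $\Delta\ge M^{-(1-\epsilon)/(2\nu+2)}$. For every $n$, the set $\hat{\mathcal S}$ has exactly $K$ points with probability at least $1-CM^{-n}$. Moreover,*
$$\mathbb E\,d_H(\hat{\mathcal S},\mathcal S)^2\le\frac{C}{\Delta}\,M^{-3/(2\nu+2)} . \tag{13}$$
*The probability and the expectation are over the medium, the sensor locations and the noise.*

*Proof:* See Appendix C. ∎

### B. Converse with a Known Propagation Law

**Theorem 2 (Lower bound).** *Assume the model of Section II with noise (N1), (N2) or (N3), and suppose that $K=1$ or $\nu\le1/2$. Let $s_1$ range over a fixed segment $\mathcal I\subset\mathcal A$ of positive length, at positive distance from the other sources. Let $a_1=a(z,s_1)$ and $b_1=b(z,s_1)$, where $a$ and $b$ are positive and smooth near $\mathcal W\times\mathcal I$. Suppose that everything is known except $s_1$ and the realizations of the medium and the noise.*

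*Then the Fisher information about $s_1$ along $\mathcal I$ is at most $CM^{3/(2\nu+2)}$, and every estimator satisfies*
$$\sup_{s_1\in\mathcal I}\mathbb E|\hat s_1-s_1|^2\ge c\,M^{-3/(2\nu+2)} . \tag{14}$$
*The same bound holds for the loss $d_H^2$.*

*Proof:* See Appendix D. ∎

Consider the class of configurations with $1\le K\le K_0$ and $\Delta\ge\Delta_0>0$. It contains single sources, so the two theorems determine its minimax MSE for every $\nu>0$. Under (N1)–(N3), that MSE is of exact order $M^{-3/(2\nu+2)}$.

### C. Discussions

*Scaling law:* The MSE is of order $1/M$ for exponential covariance and $M^{-9/8}$ for the von Kármán spectrum. In a homogeneous medium with a known smooth path loss and noise (N1), the Fisher information is $O(M)$. Thus an unknown medium with $\nu<1/2$ allows a faster rate than a known homogeneous one.

*Value of the propagation law:* In the cases covered by Theorem 2, knowing the gains and the spectrum can improve only the constant. For one source, Appendix D shows that the dependence of the gain on $s_1$ adds only $O(1)$ to the information bound.

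*Closely spaced sources:* Consider again a homogeneous medium with a known smooth path loss and noise (N1). Place $2K$ collinear points at spacing $\Delta/2$, with powers $\binom{2K-1}{j}$, $0\le j<2K$. The fields of the even and the odd points differ by a finite difference of order $2K-1$. They cannot be distinguished if $M\Delta^{4K-2}\to0$, which is the usual super-resolution barrier [14]. The limit is $M^{-1/6}$ for two sources and worsens with $K$. With exponentially correlated shadowing, Theorem 1 resolves separations of nearly $M^{-1/3}$ for every fixed $K$.

*Role of roughness:* Fix any source location and any gains. By identity (15) below, a suitable smooth loss field produces any prescribed smooth positive energy field on $\mathcal W$. Localization from a remote window is therefore impossible in an arbitrary smooth medium.

*Limits of the results:* The rays are straight and have zero width, so diffraction and refraction are not modeled. The homogeneous medium of [1] is not a special case of (1)–(3). We do not claim optimality for noiseless samples, or for the dependence of (13) on $\Delta$. When $\nu>1/2$, the lower bound for exactly $K\ge2$ sources remains open.

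## V. Conclusions

This paper treated multi-source localization under Gaussian line-integral shadowing with unknown smooth gains. The high-frequency energy of the ray sums was shown to peak at each source. The resulting estimator counts the sources, adapts to the roughness of the medium, and has MSE $O(M^{-3/(2\nu+2)})$ at fixed separation. Under three standard noise models, this rate is minimax over configurations with at most a given number of separated sources.

## Appendix A: Second Moments of Ray Averages

Fix $s\in\mathcal A$ and move the origin to $s$, so that $t$ stands for $t-s$. Write $\mathcal R=\mathcal R_s$ and $D=z\cdot\nabla$. Since $\frac d{d\tau}[\tau u(\tau z)]=((1+D)u)(\tau z)$, and $D$ commutes with $\mathcal R$,
$$\mathcal R(1+D)u=(1+D)\mathcal Ru=u\qquad(u\in C^1). \tag{15}$$

We use ray coordinates $z=(x,xp)$. On $\mathcal W$, both $x$ and $x-t_1$ lie in $[x_0,1]$, and $|p|\le1/x_0$. Also,
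$$p_t(x,xp)=p+\frac{t_1p-t_2}{x-t_1}. \tag{16}$$
For $g\in L^2(\mathcal W)$, extended by zero, put
$$g_x(p)=g(x,xp),\qquad J_g(\rho,p)=\int_\rho^\infty g_x(p)\,dx\quad(\rho>0).$$
A hat denotes the transform $\hat g_x(\eta)=\int g_x(p)e^{i\eta p}dp$. Since $dz=x\,dx\,dp$, we have
$$\int g\,\mathcal R\mu\,dz=\int_0^1\!\!\int\mu(\rho,\rho p)J_g(\rho,p)\,dp\,d\rho .$$
Writing $\|I\|_S^2=\int S|I|^2d\xi$, we obtain
$$\mathbb E\Big|\int g\,\mathcal R\mu\Big|^2=\|I_g\|_S^2,\qquad I_g(\xi)=\int_0^1e^{i\rho\xi_1}\hat J_g(\rho,\rho\xi_2)\,d\rho . \tag{17}$$
If $\mu$ is restricted to a symmetric set of frequencies, the integral over $\xi$ is restricted to that set. Disjoint sets give independent fields.

**Lemma 1 (One frequency band).** *Let $R\ge1$, and let $\mu^R$ be the restriction of $\mu$ to a symmetric subset of $\{R<|\xi|\le2R\}$. For a fixed polynomial $w$, a multi-index $\alpha$ and $|z|\ge c$,*
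$$\mathbb E\Big|\int_0^1w(\tau)(\partial^\alpha\mu^R)(\tau z)\,d\tau\Big|^2\le CR^{2|\alpha|-2\nu-1}. \tag{18}$$
*For $g\in L^2(\mathcal W)$,*
$$\mathbb E\Big|\int g\,\mathcal R\mu^R\Big|^2\le CR^{-2\nu-2}\|g\|_2^2 . \tag{19}$$

*Proof:* We have $|\int_0^1w(\tau)e^{i\tau u}d\tau|\le C/(1+|u|)$ and $\int_{|\xi|\le2R}(1+|\xi\cdot z|)^{-2}d\xi\le CR$. With (1), these give (18).

For (19), write $I_g=\int I_x\,dx$, where
$$I_x(\xi)=\int_0^xe^{i\rho\xi_1}\hat g_x(\rho\xi_2)\,d\rho=\int g_x(p)\int_0^xe^{i\rho(\xi_1+p\xi_2)}d\rho\,dp .$$
Plancherel's identity gives $\int|I_x|^2d\xi_1\le C\|g_x\|_2^2/|\xi_2|$. Use this on the part of the band where $|\xi_2|\ge R/(2+2/x_0)$. On the remaining part, $|\xi_1+p\xi_2|\ge R/2$, so $|I_x|\le C\|g_x\|_2/R$. Hence the integral of $|I_x|^2$ over the band is at most $C\|g_x\|_2^2$. Minkowski's inequality in $x$ and (1) complete the proof. ∎

For $\lambda\ge1$, set $\Lambda=\lambda^{(\nu+1)/(2\nu+1)}$. Then $\lambda^{1/2}\le\Lambda\le\lambda$. Since $\nu>0$, there is an integer $j_0=j_0(\nu)$ with $(\Lambda/\lambda)^{j_0}\le\lambda^{-\nu-2}$. For a smooth complex amplitude $\phi$ supported in $\mathcal W$, define
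$$\|\phi\|_*=\max_{0\le j\le j_0}\Lambda^{-j}\|\partial_y^j\phi\|_\infty+\|D\phi\|_\infty+\lambda^{-1/2}\|\partial_y\phi\|_2 . \tag{20}$$

For $\omega\in[\lambda,2\lambda]$, let $g_\omega=\phi e^{i\omega p_t}$, and abbreviate $J_\omega=J_{g_\omega}$ and $I_\omega=I_{g_\omega}$. We approximate $I_\omega$ by
$$I^0_\omega(\xi)=\frac{2\pi}\zeta J_\omega(\omega/\zeta,q)\qquad\text{for }\xi=\zeta(q,-1),\ \zeta>0,$$
with $I_\omega^0=0$ when $\xi_2\ge0$. This function vanishes for $|\xi|\le\lambda$. A change of variables gives
$$\|I_\omega^0\|_S^2=4\pi^2\int_0^1\!\!\int S\Big(\frac\omega\rho(p,-1)\Big)|J_\omega(\rho,p)|^2\,dp\,\frac{d\rho}\rho . \tag{21}$$

**Lemma 2 (Ray coefficients).** *Suppose that $\|\phi\|_*\le1$.*

*(i) $\|I_\omega\|_S^2+\|I_\omega^0\|_S^2\le C\lambda^{-2\nu-2}/(1+\lambda|t|)$.*

*(ii) If $g=\int_\lambda^{2\lambda}h(\omega)g_\omega\,d\omega$, then $\|I_g\|_S\le C\lambda^{-\nu-1}\|h\|_2$.*

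*(iii) If $|t|\le\lambda^{-1/2}$, then $\|I_\omega-I_\omega^0\|_S^2\le C\lambda^{-2\nu-3}$.*

*Proof:* Bound $S$ by $C(1+|\xi_2|)^{-2\nu-2}$ and apply Plancherel's identity in $\xi_1$. For any $g$, this gives
$$\|I_g\|_S^2\le C\int_0^1\!\!\int(1+|\xi_2|)^{-2\nu-2}|\hat J_g(\rho,\rho\xi_2)|^2\,d\xi_2\,d\rho . \tag{22}$$
Splitting the integral at $|\rho\xi_2|=x_0\lambda/2$ yields
$$\|I_g\|_S^2\le C\lambda^{-2\nu-2}\sup_\rho\|J_g(\rho,\cdot)\|_2^2+C\sup_{x,\ |\eta|\le x_0\lambda/2}|\hat g_x(\eta)|^2 . \tag{23}$$

For $g=g_\omega$, the phase is linear in $p$, with slope $\omega x/(x-t_1)\ge x_0\lambda$. Integrating by parts $j_0$ times shows that $|\hat g_x(\eta)|\le C\lambda^{-\nu-2}$ in the last supremum.

Next, $\partial_x[\phi(x,xp)]=D\phi/x$ is bounded. By (16), one integration by parts in $x$ gives $|J_\omega(\rho,p)|\le C/(1+\lambda|t_1p-t_2|)$. Moreover,
$$\int_{|p|\le1/x_0}\frac{dp}{(1+\lambda|t_1p-t_2|)^2}\le\frac C{1+\lambda|t|}.$$
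Indeed, if $|t_2|\ge2|t_1|/x_0$, then $|t_1p-t_2|\ge c|t|$. Otherwise $|t_1|\ge c|t|$, and the integral is at most $2/(\lambda|t_1|)$. Now (21) and (23) prove (i).

For (ii), Plancherel's identity gives $\|g_x\|_2\le C\|h\|_2$, and hence $\|J_g(\rho,\cdot)\|_2\le C\|h\|_2$. The last term in (23) is at most $C\lambda^{-2\nu-4}\cdot\lambda\|h\|_2^2$. This proves (ii).

For (iii), put $\gamma_x(p)=e^{-i\omega p}g_\omega(x,xp)$. By (16) and $\lambda|t|\le\lambda^{1/2}\le\Lambda$,
$$\|\partial_p^{j_0}\gamma_x\|_\infty\le C\Lambda^{j_0},\qquad \iint\eta^2|\hat\gamma_x(\eta)|^2d\eta\,dx\le C\lambda . \tag{24}$$
Let $\Phi(\rho,\eta)=\int_\rho^\infty\hat\gamma_x(\eta)\,dx$ and $\zeta=-\xi_2$. Then $\hat J_\omega(\rho,\rho\xi_2)=\Phi(\rho,\omega-\rho\zeta)$.

Where $\zeta\le\omega/2$, we have $I_\omega^0=0$ and $\omega-\rho\zeta\ge\omega/2$ for $0<\rho\le1$. The first bound in (24) gives $|\Phi|\le C\lambda^{-\nu-2}$ there. As in (22), this region contributes at most $C\lambda^{-2\nu-4}$.

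Where $\zeta>\omega/2$, write $\xi_1=\zeta q$. Substitute $\eta=\omega-\rho\zeta$ in (17), and apply Fourier inversion to $I^0_\omega$. With $\bar\rho=\omega/\zeta\in(0,2)$, we get
$$I_\omega-I_\omega^0=\frac{e^{iq\omega}}\zeta\int e^{-iq\eta}\,\Psi(\bar\rho,\eta)\,d\eta,\qquad \Psi(\bar\rho,\eta)=1_{\eta<\omega}\,\Phi\big(\bar\rho(1-\eta/\omega),\eta\big)-\Phi(\bar\rho,\eta).$$
Now $d\xi=\zeta\,dq\,d\zeta$ and $S\le C\zeta^{-2\nu-2}$. By Plancherel's identity in $q$, this region contributes at most
$$C\lambda^{-2\nu-2}\int\!\!\int_0^2|\Psi(\bar\rho,\eta)|^2\,d\bar\rho\,d\eta .$$
For $|\eta|\le\omega/2$, we have $\Psi=\bar\rho\int_{1-\eta/\omega}^1\hat\gamma_{\bar\rho u}(\eta)\,du$, to which we apply Minkowski's inequality. For $|\eta|>\omega/2$, we use $|\Psi|\le2\int|\hat\gamma_x(\eta)|dx$. In both cases,
$$\int_0^2|\Psi|^2d\bar\rho\le C(\eta/\omega)^2\int|\hat\gamma_x(\eta)|^2dx .$$
The second bound in (24) now proves (iii). ∎

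## Appendix B: Proof of Proposition 1

Let $\mathbb H=L^2([\lambda,2\lambda];\mathbb C)$, with its real inner product. Define $(\mathcal B_tu)(\omega)=\int u\,e^{i\omega p_t}dz$. Since $p_t$ is linear in $y$ with slope between $1$ and $1/x_0$, Plancherel's identity shows that $\mathcal B_t:L^2(\mathcal W)\to\mathbb H$ has norm at most $C$.

A *scaled derivative* means $(\lambda^{-1}\partial_t)^\alpha$ with $|\alpha|\le2$, including $\alpha=0$. It multiplies $e^{i\omega p_t}$ by a finite sum of terms $(\omega/\lambda)^j\psi_j(z)$, where the $\psi_j$ are smooth with uniform bounds. Multiplication by $\psi_j$ is bounded for the norm (20). Hence Lemma 2 and the bound on $\mathcal B_t$ also apply to scaled derivatives. All moment bounds below hold for scaled derivatives, using the Leibniz rule for products. Throughout, $n\ge2$.

### A. Linearization

Split $\mu=\mu^{\rm lo}+\mu^{\rm hi}$ at $|\xi|=\Lambda$. Write $X_k^{\rm lo}$ and $X_k^{\rm hi}$ for the corresponding ray averages from $s_k$, and set
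$$A_k=\chi fa_ke^{-b_kX_k^{\rm lo}},\qquad\phi_k=b_kA_k\ge0 .$$

The field $\Lambda^{-|\alpha|}\partial^\alpha\mu^{\rm lo}$ has spectral density at most $S$. In law, it is therefore one of two independent centered summands of $\mu$. By Jensen's inequality and Fernique's theorem [15], its supremum over the convex hull of $\mathcal A\cup\mathcal W$ has all exponential moments, uniformly in $\Lambda$.

By (15), $DX_k^{\rm lo}=\mu^{\rm lo}-X_k^{\rm lo}$, where $D$ is centered at $s_k$. Summing (18) over dyadic bands gives $\mathbb E|\partial_yX_k^{\rm lo}|^2\le C\Lambda$, since the frequencies $|\xi|\le1$ contribute $O(1)$. It follows that
$$\|A_k\|_*,\qquad\|\phi_k\|_*,\qquad 1/\min_{\mathcal W_0}\phi_k \tag{25}$$
have uniformly bounded moments of every order. So does $B=1+\sup_{\mathcal W}F$.

Expanding the exponential gives
$$\chi fF=\sum_k\big(A_k-\phi_kX_k^{\rm hi}+r_k\big),\qquad |r_k|\le CA_k|X_k^{\rm hi}|^2e^{C|X_k^{\rm hi}|}.$$
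By (18), $\mathbb E|X_k^{\rm hi}(z)|^2\le C\Lambda^{-2\nu-1}=C\lambda^{-\nu-1}$. Hence $\big\|\|r_k\|_2\big\|_{(n)}\le C\lambda^{-\nu-1}$. Integration by parts in $y$ gives $|\mathcal B_tA_k(\omega)|\le C\lambda^{-\nu-2}\|A_k\|_*$. Thus $v=\mathcal B_t(\chi fF)$ satisfies
$$\lambda^{\nu+1}v=-\sum_kG_k+Q,\qquad G_k=\lambda^{\nu+1}\mathcal B_t(\phi_kX_k^{\rm hi}),\qquad\|Q\|_{(n)}\le C . \tag{26}$$

### B. The Peaks

Apply Appendix A with $s=s_k$ and $\phi=\phi_k$, and define
$$P_k(t)=\lambda^{2\nu+1}\int_\lambda^{2\lambda}\|I_\omega^0\|_S^2\,d\omega .$$
Lemma 2(i) gives (9) with constant $C\|\phi_k\|_*^2$.

For (10), keep the origin at $s_k$. By (16), the value of $|J_\omega(\rho,p)|^2$ at $t=0$ exceeds its value at $t$ by
$$\iint_{x,x'>\rho}\phi_k(x,xp)\phi_k(x',x'p)\,(1-\cos\omega\theta)\,dx\,dx',\qquad\theta=(t_1p-t_2)\Big(\frac1{x-t_1}-\frac1{x'-t_1}\Big).$$
The integrand is nonnegative, so we may restrict the domain in (21).

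Take $\rho\in[x_0/2,x_0]$, where the spectral factor is at least $c\lambda^{-2\nu-2}$. Take $(x,p)$ and $(x',p)$ in a rectangle of fixed size whose image lies in $\mathcal W_0$, with $|x-x'|\ge c$. An affine function has at least half its maximal modulus on a quarter of an interval. We may therefore also require $|t_1p-t_2|\ge c|t|$ and keep a set of measure at least $c$.

On this set $|\theta|\ge c|t|$. Since
$$\lambda^{-1}\int_\lambda^{2\lambda}(1-\cos\omega\theta)\,d\omega\ge c\min\{1,\lambda^2\theta^2\},$$
the second bound in (10) follows, with constant $c(\min_{\mathcal W_0}\phi_k)^2$. Restricting (21) to the same values of $\rho$ and the same rectangle at $t=0$ gives the first.

### C. Fluctuation of the Medium

Condition on $\mu^{\rm lo}$. Then $G_k$ is a centered Gaussian vector in $\mathbb H$. By Lemma 2(ii), its covariance operator has norm at most $C\|\phi_k\|_*^2$. By Lemma 2(i), its trace is at most $C\|\phi_k\|_*^2\lambda/(1+\lambda|t-s_k|)$. With (25), this gives
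$$\|G_k\|_{(n)}\le C\lambda^{1/2}(1+\lambda|t-s_k|)^{-1/2}. \tag{27}$$

If a Gaussian vector has covariance eigenvalues $e_i$, its squared norm deviates from its mean by at most $C(\sum e_i^2)^{1/2}$ in $L^n$. Since $\sum e_i^2\le(\max e_i)\sum e_i$,
$$\big\|\,\|G_k\|^2-\mathbb E[\|G_k\|^2\mid\mu^{\rm lo}]\,\big\|_{(n)}\le C\lambda^{1/2}.$$
Polarization gives the same bound for scaled derivatives. By (17),
$$\lambda^{-1}\mathbb E[\|G_k\|^2\mid\mu^{\rm lo}]=\lambda^{2\nu+1}\int_\lambda^{2\lambda}\!\!\int_{|\xi|>\Lambda}S|I_\omega|^2\,d\xi\,d\omega .$$
This differs from $P_k(t)$ by at most $C\|\phi_k\|_*^2\lambda^{-1/2}$. For $|t-s_k|\le\lambda^{-1/2}$, this follows from Lemma 2(i) and (iii), because $I_\omega^0$ vanishes on $|\xi|\le\Lambda$. For other $t$, both quantities satisfy the bound separately, by Lemma 2(i).

Let $d(t)=\min_k|t-s_k|$. If $j\ne k$, one of $s_j,s_k$ is at distance at least $\Delta/2$ from $t$. We bound all cross terms in (26) by the Cauchy–Schwarz inequality and (27). This gives
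$$\Big\|\lambda^{2\nu+1}\|v\|^2-\sum_kP_k\Big\|_{(n)}\le C\lambda^{-1/2}+C(\lambda\Delta)^{-1/2}(1+\lambda d(t))^{-1/2}. \tag{28}$$

### D. Sampling Error

Condition on $\mu$, and put $V_m=Y_m\chi(z_m)e^{i\omega p_t(z_m)}-v\in\mathbb H$. These vectors are independent and centered, and
$$T_\lambda=\|v\|^2+\frac2M\sum_m\langle v,V_m\rangle+\frac1{M(M-1)}\sum_{m\ne m'}\langle V_m,V_{m'}\rangle . \tag{29}$$

For $h\in\mathbb H$, the function $\int\bar h(\omega)e^{i\omega p_t(z)}d\omega$ is bounded by $\lambda^{1/2}\|h\|$ and has $L^2(\mathcal W)$ norm at most $C\|h\|$. Rosenthal's inequality [16] states that independent centered variables satisfy
$$\Big\|\sum Z_m\Big\|_{(n)}\le C\Big(\sum\mathbb EZ_m^2\Big)^{1/2}+C\Big(\sum\mathbb E|Z_m|^n\Big)^{1/n}.$$
Using (4) and $\lambda\le M$, we obtain, for every index set $\mathcal J$,
$$\Big\|\sum_{m\in\mathcal J}\langle V_m,h\rangle\Big\|_{(n)}\le CB\sqrt M\,\|h\|,\qquad\Big\|\sum_{m\in\mathcal J}V_m\Big\|_{(n)}\le CB\sqrt{M\lambda}. \tag{30}$$
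The second bound uses Rosenthal's inequality at each $\omega$, followed by Minkowski's inequality.

The double sum in (29) is four times the average, over all subsets $\mathcal J$, of $\langle\sum_{\mathcal J}V_m,\sum_{\mathcal J^c}V_m\rangle$. The two factors are independent, so (30) bounds its $L^n$ norm by $CB^2M\sqrt\lambda$.

Now remove the conditioning. By (26) and (27), $\|v\|_{(n)}\le C\lambda^{-\nu-1/2}$. After multiplication by $\lambda^{2\nu+1}$, the last two terms in (29) therefore have $L^n$ norm at most $C(\kappa_\lambda^{1/2}+\kappa_\lambda)\lambda^{-1/2}$.

### E. Uniform Bounds

Define $\mathcal E$ by (8). We have shown that each scaled derivative of $\mathcal E$ at $t$ has $L^n$ norm at most
$$C(1+\kappa_\lambda)\lambda^{-1/2}+C(\lambda\Delta)^{-1/2}(1+\lambda d(t))^{-1/2}. \tag{31}$$
Let $\mathcal U$ be either $\mathcal A$ or $\mathcal A\cap\{|t-s_k|\le1/\lambda\}$. After dilation by $\lambda$, these convex sets satisfy a uniform cone condition. For $n>2$, Sobolev's inequality gives
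$$\sup_{\mathcal U}|u|^n\le C\lambda^2\int_{\mathcal U}\big(|u|^n+|\lambda^{-1}\nabla u|^n\big).$$

First take $u=\mathcal E$, $\mathcal U=\mathcal A$ and $n\ge8$. Then $\lambda^{2/n-1/2}\le\lambda^{-1/4}$ and $\lambda^2\int(1+\lambda d)^{-n/2}\le C$, so the smallest admissible factor in (11) has bounded moments. Taking $u=\lambda^{-1}\nabla\mathcal E$ on the smaller sets gives the same conclusion for (12). Let $\Gamma_\lambda$ be the maximum of 1, these two factors, and the factors needed in (9) and (10). The latter have bounded moments by (25). ∎

## Appendix C: Proof of Theorem 1

For powers of two $\lambda\in[1,M]$, put
$$w_\lambda=\max\{\lambda/\lambda_*,\lambda_*/\lambda\},\qquad\Xi=\max\Big\{1,\ \max_\lambda\Gamma_\lambda w_\lambda^{-1/4}\Big\}.$$
Summing a geometric series shows that $\|\Xi\|_{(n)}\le C$ for every $n$. For any fixed $\eta>0$, the event $\{\Xi\le\lambda_*^\eta\}$ thus fails with probability $O(M^{-n})$ for every $n$. We work on this event.

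Only finitely many expressions of the form $C\Xi^C$ occur below. We take $\eta$ small and $M$ large enough that each is at most $\lambda_*^{\epsilon/100}$. Smaller $M$ are covered by enlarging the constants in the theorem.

*Choice of the band.* Step 1 tests whether $\max\lambda^{2\nu+1}T_\lambda\ge\kappa_\lambda$. If $\lambda\ge\lambda_*$, then $\lambda\Delta\ge1$ and $\kappa_\lambda\ge w_\lambda^2$. By (9) and (11),
$$\kappa_\lambda^{-1}\max\lambda^{2\nu+1}T_\lambda\le\Xi\big[(K+1)w_\lambda^{-1}+2\lambda_*^{-1/4}\big].$$
The test therefore fails for such $\lambda$ when $w_\lambda\ge2(K+1)\Xi$.

For any $\lambda$ with $w_\lambda\le2(K+1)\Xi$, the assumption $\Delta\ge\lambda_*^{-1+\epsilon}$ gives
$$\Gamma_\lambda+\kappa_\lambda\le C\Xi^C,\qquad\sup|\mathcal E|\le C\Xi^C\lambda_*^{-\epsilon/4}. \tag{32}$$
Choose a power of two $\lambda\le\lambda_*$ with $2\Xi\le w_\lambda\le4\Xi$. By (10) and (32),
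$$\max\lambda^{2\nu+1}T_\lambda\ge(2\Gamma_\lambda)^{-1}\ge w_\lambda^{-2}\ge\kappa_\lambda ,$$
so this $\lambda$ passes the test. Hence $w_{\hat\lambda}\le2(K+1)\Xi$. From now on, $\lambda=\hat\lambda$ and $\Gamma=\Gamma_{\hat\lambda}$.

*Number of sources.* The function $\lambda^{2\nu+1}T_\lambda$ is at most $(K+1)\Gamma$ everywhere, and at least $1/(2\Gamma)$ at each source. At distance $r/3$ or more from all sources, it is at most
$$3K\Gamma\lambda^{-\epsilon/2}+\sup|\mathcal E|<\lambda^{-\epsilon/5}/(2\Gamma).$$
Thus $\mathcal L$ contains every source and lies in the discs of radius $r/3$ around them. Since $r\le\Delta/3$, each pass of Step 3 removes exactly one of these $K$ pieces. The output has one point $\hat s_k$ per source, and $T_\lambda(\hat s_k)\ge T_\lambda(s_k)$.

*Location error.* Let $\delta=|\hat s_k-s_k|$. By (9) and (32),
$$P_k(s_k)-P_k(\hat s_k)\le2\sup|\mathcal E|+C\Gamma/(\lambda\Delta)<1/\Gamma .$$
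So $\delta<1/\lambda$ by (10). Apply (9) and (12) along the segment from $s_k$ to $\hat s_k$:
$$\Gamma^{-1}\lambda^2\delta^2\le C\Gamma\delta\big[(1+\kappa_\lambda)(\lambda/\Delta)^{1/2}+\Delta^{-1}\big].$$
Since $\lambda\Delta\ge1$, this yields $\delta\le C\Xi^C\Delta^{-1/2}\lambda_*^{-3/2}$. Squaring and taking expectations proves (13), because the loss is at most 1 on the exceptional event. ∎

## Appendix D: Proof of Theorem 2

Let $\lambda=\lambda_*$. A dot denotes differentiation with respect to $s_1$ along the unit direction $e$ of $\mathcal I$. We represent the score as the conditional expectation of a random variable with second moment $O(\lambda^3)$.

Put $L_k=\log a_k-b_k\mathcal R_{s_k}\mu$, so that $F=\sum_ke^{L_k}$. Let $\mathfrak p(y\mid L_1,\dots,L_K)$ be the density of one measurement, and set
$$\ell_k=\partial_{L_k}\mathfrak p/\mathfrak p,\qquad\ell_{kl}=\partial_{L_k}\partial_{L_l}\mathfrak p/\mathfrak p .$$
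For (N1)–(N3), direct differentiation shows that these have conditional mean zero and conditional second moment at most $C(1+F)^4$. For fixed $y$, the density and its derivatives grow at most exponentially in $L$.

Given the sensor locations, the likelihood is $q=\mathbb E_\mu\Pi$, where $\Pi=\prod_m\mathfrak p(Y_m\mid L(z_m))$. A superscript $m$ denotes evaluation at the $m$th sample. Split $\mu$ at $|\xi|=\lambda$, and write $L_k=L_k^{\rm lo}+L_k^{\rm hi}$, with $\log a_k$ included in $L_k^{\rm lo}$.

### A. High Frequencies

Let $\Sigma_{kl}(z,z')=\mathbb EL_k^{\rm hi}(z)L_l^{\rm hi}(z')$. Decompose $\mu^{\rm hi}$ into the bands $R=\lambda,2\lambda,\dots$, with contributions $L_k^R$. The derivative of $\mathcal R_{s_1}\mu^R(z)$ with respect to $s_1$ is
$$\int_0^1(1-\tau)\,\partial_e\mu^R(s_1+\tau(z-s_1))\,d\tau .$$
Thus (18) gives $\mathbb E|\dot L_1^R(z)|^2\le CR^{1-2\nu}$ and $\mathbb E|L_l^R(z')|^2\le CR^{-1-2\nu}$. The Cauchy–Schwarz inequality, and then duality with (19), give
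$$|\mathbb E\dot L_1^R(z)L_l^R(z')|\le CR^{-2\nu},\qquad\int_{\mathcal W}|\mathbb E\dot L_1^R(z)L_l^R(z')|^2dz'\le CR^{-4\nu-1}.$$
The differentiated series converges uniformly. Hence $\Sigma_{kl}$ is $C^1$ in $s_1$, and
$$\sup|\dot\Sigma_{kl}|\le C\lambda^{-2\nu},\qquad\|\dot\Sigma_{kl}\|^2_{L^2(\mathcal W^2)}\le C\lambda^{-4\nu-1}. \tag{33}$$

For a centered Gaussian vector $Z$ with a $C^1$ covariance $\Sigma$, the derivative of $\mathbb E\Phi(Z)$ is $\frac12\sum\dot\Sigma_{ij}\mathbb E\,\partial_i\partial_j\Phi(Z)$. We apply this to the high part and differentiate the independent low part pathwise:
$$\dot q=\mathbb E_\mu\Big[\Pi\sum_m\ell_1^m\dot L_1^{\rm lo}(z_m)\Big]+\mathbb E_\mu[\Pi\,U_1], \tag{34}$$
where
$$U_1=\frac12\sum_{k,l}\Big(\sum_{m\ne m'}\dot\Sigma_{kl}(z_m,z_{m'})\ell_k^m\ell_l^{m'}+\sum_m\dot\Sigma_{kl}(z_m,z_m)\ell_{kl}^m\Big).$$
Given the medium and the locations, terms that involve different sets of samples are orthogonal. By (33),
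$$\mathbb EU_1^2\le CM^2\lambda^{-4\nu-1}+CM\lambda^{-4\nu}\le C\lambda^3 . \tag{35}$$

### B. Low Frequencies

We imitate the motion of the source by a change of the medium. Let $\vartheta$ be a smooth cutoff that equals 1 on $\mathcal W$ and is supported in a small neighborhood of it, away from $\mathcal A$. With the origin at the current value of $s_1$, set
$$u=-(1+D)\big(\vartheta\,\dot L_1^{\rm lo}/b_1\big).$$
By (15), $-b_1\mathcal R_{s_1}u=\dot L_1^{\rm lo}$ on $\mathcal W$. Integration by parts in $\tau$ gives
$$(1+D)\int_0^1(1-\tau)\partial_e\mu^{\rm lo}(\tau z)\,d\tau=\int_0^1\tau\,\partial_e\mu^{\rm lo}(\tau z)\,d\tau .$$
Hence $u$ is a finite sum of deterministic smooth functions, supported in $\operatorname{supp}\vartheta$, each multiplied by one of
$$1,\qquad\mu^{\rm lo},\qquad\mathcal R_{s_1}\mu^{\rm lo},\qquad Z_w(z)=\int_0^1w(\tau)\,\partial_e\mu^{\rm lo}(\tau z)\,d\tau, \tag{36}$$
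where $w(\tau)$ is $\tau$ or $1-\tau$. The derivative of the gain $a$ enters only the deterministic term.

By (1) and (18), $\mathbb E\|u\|_{H^j}^2\le C\lambda^{2j+1-2\nu}$ for every integer $j>\nu$. Interpolating between $j=\lfloor\nu\rfloor+1$ and $j+1$ gives
$$\mathbb E\|u\|_{H^{\nu+1}}^2\le C\lambda^3 .$$

By the lower bound in (1), the Cameron–Martin norm of $\mu$ is at most $C\|\cdot\|_{H^{\nu+1}}$. The field $u$ is an affine function of $\mu$. For such a field, Gaussian integration by parts [17, Sec. 1.3] provides a variable $U_2$, the divergence of $u$, with
$$\mathbb E_\mu[\nabla_u\Pi]=\mathbb E_\mu[\Pi\,U_2],\qquad\mathbb EU_2^2\le2\,\mathbb E\|u\|_{\rm CM}^2\le C\lambda^3 . \tag{37}$$
Here $\nabla_u$ is the derivative with respect to the medium in the direction $u$. This change of the medium also affects the other sources. Correcting for that effect, (34) becomes
$$\dot q=\mathbb E_\mu[\Pi\,(U_1+U_2+U_3)],\qquad U_3=\sum_m\sum_{k\ge2}\ell_k^m\,b_k(z_m)\,\mathcal R_{s_k}u(z_m). \tag{38}$$

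### C. The Other Sources

If $K=1$, then $U_3=0$. Otherwise, conditional orthogonality, the Cauchy–Schwarz inequality and the Gaussianity of $u$ give
$$\mathbb EU_3^2\le CM\sum_{k\ge2}\int_{\mathcal W}\mathbb E|\mathcal R_{s_k}u(z)|^2dz . \tag{39}$$

If $\nu<1/2$, then (18) and (36) give $\sup_z\mathbb Eu(z)^2\le C\lambda^{1-2\nu}$. So (39) is at most $C\lambda^3$.

If $\nu=1/2$, then $M=\lambda^3$, and it suffices to bound the integrals in (39) by a constant. The first three fields in (36) have bounded second moments. For the last one, take $z,z'\in\operatorname{supp}\vartheta$. The band $R$ contributes to $|\mathbb EZ_w(z)Z_w(z')|$ at most
$$\frac CR\int_{|\xi|\le2R}\frac{d\xi}{(1+|\xi\cdot z|)(1+|\xi\cdot z'|)}\le\frac CR\min\Big\{R,\ \frac{\log^2(2+R)}{|\det(z,z')|}\Big\}.$$
Bound the minimum by the geometric mean and sum over dyadic $R$. This gives
$$|\mathbb EZ_w(z)Z_w(z')|\le C|\det(z,z')|^{-1/2}.$$
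For $z_\tau=s_k+\tau(z-s_k)$, we have $|\det(z_\tau,z_{\tau'})|=|\tau-\tau'|\,|\det(s_k,z)|$. Therefore $\mathbb E|\mathcal R_{s_k}u(z)|^2\le C|\det(s_k,z)|^{-1/2}$. This is integrable over $\mathcal W$, uniformly in $s_1\in\mathcal I$, because $s_k$ stays away from the origin $s_1$. Again $\mathbb EU_3^2\le C\lambda^3$.

### D. The Two-Point Bound

By (38), the score $\dot q/q$ is the conditional expectation of $U_1+U_2+U_3$ given the samples. The Fisher information is therefore at most $C\lambda^3=CM^{3/(2\nu+2)}$.

Take two points of $\mathcal I$ at distance $\delta$. Integrating the derivative of $\sqrt q$ between them shows that the square roots of the two sample densities differ by at most $C\delta\lambda^{3/2}$ in $L^2$. The same bound holds for their total variation distance. For $\delta=c\lambda^{-3/2}$ with $c$ small, that distance is at most $1/2$.

Any estimator then has error at least $\delta/2$ with probability at least $1/4$ under one of the two laws. This proves (14). For small $c$, the two source sets are also at Hausdorff distance $\delta$, so the same argument applies to $d_H$. ∎

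## References

[1] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," arXiv:1711.07457.

[2] J. Chen and U. Mitra, "Rotated eigenstructure analysis for source localization without energy-decay models," arXiv:1701.08174.

[3] R. K. Patra, M. Banerjee, and G. Michailidis, "A semi-parametric model for target localization in distributed systems," arXiv:2012.02025.

[4] E. Zandi and R. Mathar, "Localizing an unknown number of mmW transmitters under path loss model uncertainties," arXiv:1903.03517.

[5] "RSS-based multiple sources localization with unknown log-normal shadow fading," arXiv:2110.10435.

[6] "RSS-based localization: Ensuring consistency and asymptotic efficiency," arXiv:2505.13070.

[7] M. Gudmundson, "Correlation model for shadow fading in mobile radio systems," *Electron. Lett.*, vol. 27, 1991.

[8] M. L. Stein, *Interpolation of Spatial Data*. Springer, 1999.

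[9] P. Agrawal and N. Patwari, "Correlated link shadow fading in multi-hop wireless networks," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[10] N. Patwari and P. Agrawal, "Effects of correlated shadowing: Connectivity, localization, and RF tomography," in *Proc. IPSN*, 2008.

[11] E. T. Quinto, "Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$," *SIAM J. Math. Anal.*, vol. 24, 1993.

[12] M. Clerc and S. Mallat, "Estimating deformations of stationary processes," *Ann. Statist.*, vol. 31, 2003.

[13] R. A. Muller and A. Buffington, "Real-time correction of atmospherically degraded telescope images through image sharpening," *J. Opt. Soc. Amer.*, vol. 64, 1974.

[14] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

[15] V. I. Bogachev, *Gaussian Measures*. Amer. Math. Soc., 1998.

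[16] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
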